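# Exact Minimax Rates for Wavelet Density Deconvolution from ρ-Mixing Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider observations $Y_t=X_t+\epsilon_t$. The signal $(X_t)$ is stationary, with a marginal density in a Besov ball of smoothness $s$. The noise is *i.i.d.*, with a known ordinary smooth density of degree $\delta>1$. Our only assumption on the dependence is a bound $\rho_Y(k)\le r_k$ on the maximal correlations of the observations, where $(r_k)$ is nonincreasing with limit below $1/\sqrt2$. For every such sequence we determine the minimax mean integrated squared error up to constant factors, in terms of an extremal problem for scalar Gaussian sequences. A linear wavelet estimator attains it, at a level that depends on $s$, $\delta$ and $(r_k)$. The independent-data rate $n^{-2s/(2s+2\delta+1)}$ holds if and only if $r_k=O(1/\log k)$. If $r_k$ equals a constant $\varrho<1/\sqrt2$, the rate is $n^{-2s\theta/(2s+\theta(2\delta+1))}$ with $\theta=(2/\pi)\arccos\varrho$.

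**Keywords:** Additive Noise, Deconvolution, Maximal Correlation, Minimax Lower Bound, Wavelet

## 1. Introduction

A time series recorded with measurement error is commonly modelled as

$$Y_t=X_t+\epsilon_t,\qquad t=1,\dots,n.$$

Here $(X_t)_{t\in\mathbb Z}$ is strictly stationary with unknown marginal density $f$. The errors are *i.i.d.*, independent of $(X_t)$, and have a known density $g$. Suppose that $f$ has smoothness $s$ and that the Fourier transform of $g$ decays with exponent $\delta$. For independent data, the best possible squared error is then of order $n^{-2s/(2s+2\delta+1)}$; see Carroll and Hall [1] and Fan [2] [3].

Several authors have given conditions under which this rate survives dependence. Masry [4] treats kernel estimators for mixing processes. Hosseinioun [5], our starting point, treats the linear wavelet estimator under three mixing conditions. In the ρ-mixing case, that paper assumes $\sum_k\rho_Y(k)<\infty$ and a bound on the joint densities. Comte, Dedecker and Taupin [6] and Kulik [7] place their assumptions on the hidden signal, and find that noise reduces the influence of dependence. For upper bounds without noise, see Dedecker and Merlevède [8] and Lovas and Tukora [9].

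For ρ-mixing observations, the weakest sufficient condition we know of is $\sum_j\rho_Y(2^j)<\infty$. It comes from the variance bounds of Ibragimov [10] and Peligrad [11]; see also Bradley [12]. These results do not say which condition is necessary, or what the best rate is when it fails. Lower bounds reflecting dependence are known for regression with long-memory errors (Hall and Hart [13], Wang [14]). We know of none for deconvolution over a class defined by maximal correlations.

This paper answers both questions for ordinary smooth noise with $\delta>1$. We allow every nonincreasing bound $\rho_Y(k)\le r_k$ with $\lim r_k<1/\sqrt2$, hence every ρ-mixing rate, and we assume nothing about joint densities. The necessary and sufficient condition for the independent-data rate is $r_k=O(1/\log k)$. Beyond it, the rate is governed by the angles $\arccos r_k$ between past and future. This loss is specific to assumptions on the observations: a bound $r_k\to0$ on the signal always gives the independent-data rate.

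The proof has three parts.

- The upper bound uses the positivity of the hidden empirical measure to show that correlations at short lags cannot accumulate.
- The lower bound drives the signal by long-memory Gaussian sequences, through a filter spread over many time scales. The filter is designed so that the non-Gaussian observations obey $\rho_Y(k)\le r_k$ at every lag, with no loss of constant. Such a loss would change the exponent of the rate.
- The extremal quantity common to both bounds is estimated by complex analysis.

The last part adapts the sector argument of Helson and Szegő [15] and the removal of polynomial factors of Helson and Sarason [16]. In the second part we control a maximal correlation by a Poincaré inequality, an idea also used by Klartag and Ordentlich [17].

Section 2 presents the assumptions and the estimator. Section 3 contains the main theorems, Section 4 their applications, and Section 5 the proofs.

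## 2. Estimation Procedure

Write $\tilde h(u)=\int h(x)e^{-iux}dx$. Throughout, we assume that $\tilde g$ is continuously differentiable and that, for some $\delta>1$ and all $u$,

$$|\tilde g(u)|\ge c(1+|u|)^{-\delta},\qquad |\tilde g(u)|+|\tilde g'(u)|\le C(1+|u|)^{-\delta}.\tag{1}$$

In particular, $g$ is bounded. Examples are the Laplace density, with $\delta=2$, and the gamma density of shape $\delta$.

Let $\phi$ and $\psi$ be the Meyer scaling function and wavelet [18]. They are Schwartz functions with compactly supported Fourier transforms. Put $\phi_{l,k}(x)=2^{l/2}\phi(2^lx-k)$, define $\psi_{j,k}$ likewise, and let $\alpha_{l,k}=\int f\phi_{l,k}$ and $\beta_{j,k}=\int f\psi_{j,k}$. Fix $s>0$, $M>0$ and $1\le q\le\infty$. The Besov ball $B^s_{2,q}(M)$ consists of the functions with

$$\|\alpha_{0,\cdot}\|_{\ell_2}+\big\|\big(2^{js}\|\beta_{j,\cdot}\|_{\ell_2}\big)_{j\ge0}\big\|_{\ell_q}\le M .$$

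The linear wavelet estimator at level $l$ is

$$\hat f_{n,l}=\sum_{k\in\mathbb Z}\hat\alpha^{(n)}_{l,k}\phi_{l,k},\qquad \hat\alpha^{(n)}_{l,k}=\frac{2^{l/2}}n\sum_{t=1}^n(H_l\phi)(2^lY_t-k),\tag{2}$$

where

$$(H_l\phi)(y)=\frac1{2\pi}\int e^{iuy}\frac{\tilde\phi(u)}{\tilde g(-2^lu)}\,du .$$

Fourier inversion gives

$$E\big[(H_l\phi)(2^lY_t-k)\mid X\big]=\phi(2^lX_t-k),\tag{3}$$

so the estimated coefficients are unbiased. This estimator is due to Pensky and Vidakovic [19]; see also Fan and Koo [20] and, for dependent data, [5]. We change only its level.

The maximal correlation coefficients of a stationary sequence $(Y_t)$ are

$$\rho_Y(k)=\sup\big\{|\mathrm{corr}(u,v)|:\ u\in L_2(\sigma(Y_t,t\le0)),\ v\in L_2(\sigma(Y_t,t\ge k))\big\}.$$

We fix a sequence with

$$1\ge r_1\ge r_2\ge\dots\ge0,\qquad \lim_k r_k<1/\sqrt2 .\tag{4}$$

Let $\mathcal P$ be the class of strictly stationary signals whose marginal density lies in $B^s_{2,q}(M)$ and whose observations satisfy $\rho_Y(k)\le r_k$ for all $k\ge1$.

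## 3. Optimality Results

We study the minimax mean integrated squared error

$$R_n=\inf_{\hat f}\ \sup_{\mathcal P}\ E\int(\hat f-f)^2,$$

where the infimum is over all estimators based on $Y_1,\dots,Y_n$. We write $a_n\asymp b_n$ if $a_n/b_n$ stays between two positive constants for large $n$.

For an integer $m\ge1$, let $\mathcal M_m$ be the set of probability measures $\mu$ on the circle $\mathbb R/2\pi\mathbb Z$ such that

$$\Big|\int\bar x y\,d\mu\Big|\le r_{jm}\|x\|_{L_2(\mu)}\|y\|_{L_2(\mu)}\tag{5}$$

for every $j\ge1$ and all trigonometric polynomials $x$ with frequencies $\le0$ and $y$ with frequencies $\ge j$. For integers $m\le n$, put

$$V(m,n)=\sup_{\mu\in\mathcal M_m}\mu([-m/n,m/n]).$$

For jointly Gaussian families, maximal correlation equals maximal linear correlation (Kolmogorov and Rozanov [21]). Thus $V(m,n)$ is the largest spectral mass near zero of a unit-variance stationary Gaussian sequence with $\rho(j)\le r_{jm}$.

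Finally, set $m_l=2^{\lceil(2\delta+1)l\rceil}$. This is the sample size at which level $l$ first becomes visible through the noise.

**Theorem 3.1.** *Assume (1) and (4). There are positive constants $c,C,l_0$ such that the following hold whenever $l\ge l_0$ and $m_l\le n$:*

*a)* $\ \sup_{\mathcal P}E\|\hat f_{n,l}-f\|_2^2\le C\{2^{-2sl}+V(m_l,n)\}$;

*b)* $\ R_n\ge c\min\{2^{-2sl},V(m_l,n)\}$.

*Moreover,*

$$R_n\asymp\min_{l\ge l_0,\ m_l\le n}\{2^{-2sl}+V(m_l,n)\},\tag{6}$$

*and the estimator (2) at a minimizing level attains this rate.*

The variance at level $l$ therefore involves only the lags from $m_l$ onward. The next theorem estimates it. Put

$$\theta_k=\frac2\pi\arccos r_k,\qquad \Theta(m,n)=\sum_{m<k\le n}\frac{\theta_k}k .$$

**Theorem 3.2.** *There are absolute constants $c,C>0$ such that, if $m\le n$ and $r_m\le1/\sqrt2$, then*

$$c\,e^{-\Theta(m,n)}\le V(m,n)\le \exp\Big\{-\Theta(m,n)+C\sqrt{1+(r_m-r_n)\log(n/m)}\Big\}.$$

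The two bounds have the same order when $(r_m-r_n)\log(n/m)$ is bounded. Formula (6) needs no such restriction. Up to absolute constants,

$$e^{-\Theta(m,n)}\asymp\frac mn\exp\Big\{\frac2\pi\sum_{m<k\le n}\frac{\arcsin r_k}k\Big\}.\tag{7}$$

The value $1/\sqrt2$ in (4) corresponds to $\theta=1/2$ and is needed in our proof of Lemma 5.3. We do not determine the rate for larger limits. Nor do we treat a data-driven choice of the level.

## 4. Applications

Assumptions (1) and (4) remain in force. Put

$$\lambda=\frac{2\delta+1}{2s+2\delta+1},$$

so that the independent-data rate is $n^{-(1-\lambda)}$.

### 4.1. Application to the ρ-Mixing Dependence

We first identify the exact replacement for the summability condition of [5].

**Proposition 4.1.** *We have $R_n=O(n^{-2s/(2s+2\delta+1)})$ if and only if $r_k=O(1/\log k)$.*

This condition does not depend on $s$ or $\delta$. It is strictly weaker than $\sum_jr_{2^j}<\infty$. Slower mixing has the following price.

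**Proposition 4.2.** *Let $r_k=A(\log k)^{-\gamma}$ for large $k$, where $A>0$ and $0<\gamma<1$. Then*

$$R_n=n^{-(1-\lambda)}\exp\Big\{\Big(\frac{2A(1-\lambda)(1-\lambda^{1-\gamma})}{\pi(1-\gamma)}+o(1)\Big)(\log n)^{1-\gamma}\Big\}.$$

### 4.2. Application to a Correlation Bound at One Lag

Suppose we know only that $\rho_Y(k_0)\le\varrho$ for one fixed $k_0$.

**Proposition 4.3.** *Let $r_k=\varrho\in[0,1/\sqrt2)$ for all $k\ge k_0$. Then*

$$R_n\asymp n^{-2s\theta/(2s+\theta(2\delta+1))},\qquad\theta=\frac2\pi\arccos\varrho .$$

For example, with Laplace noise, $s=2$ and $\varrho=1/2$, the rate changes from $n^{-4/9}$ to $n^{-4/11}$. All processes used in our lower bound are ρ-mixing. The proposition therefore remains true if $\mathcal P$ is restricted to ρ-mixing processes.

### 4.3. Application to a ρ-Mixing Signal

Since $\rho_Y\le\rho_X$, one may instead impose the stronger assumption $\rho_X(k)\le r_k$. The following simple bound, in the spirit of [6] [7], shows that the two assumptions have different statistical consequences.

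**Proposition 4.4.** *Let $r_k\to0$ and $2^l\asymp n^{1/(2s+2\delta+1)}$. Then $E\|\hat f_{n,l}-f\|_2^2\le Cn^{-2s/(2s+2\delta+1)}$, uniformly over stationary signals with $f\in B^s_{2,q}(M)$ and $\rho_X(k)\le r_k$ for all $k$.*

## 5. Proofs

The constants $c,C$ may change from line to line. They never depend on $l,m,n$ or on the member of $\mathcal P$. For a random element of $\ell_2$, the variance is the sum of the variances of its coordinates. On the circle we write $z=e^{i\omega}$.

**Lemma 5.1.** *Let $m\le n$. The following hold with absolute constants.*

*a) The class $\mathcal M_m$ is convex, and is stable under reflection and under convolution with probability measures. Its members give mass at most $\lceil A\rceil V(m,n)$ to each arc of length $2Am/n$. Also $V(m,n)\ge m/(\pi n)$.*

*b) Consider a strictly stationary sequence with $\rho(k)\le r_k$ for all $k$. Let $\xi_1,\dots,\xi_N$ be the values of one square-integrable function, real or $\ell_2$-valued, on consecutive disjoint blocks of length $m$. If $Nm\le n$, then*

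$$\mathrm{Var}(\xi_1+\dots+\xi_N)\le C(n/m)^2\,V(m,n)\,\mathrm{Var}(\xi_1).$$

*c) If $m$ divides $b$ and $b\le n$, then $V(m,n)\le CV(m,b)V(b,n)$.*

*d) $V(m,n)\le C(m/n)\exp\{3\sum_{j\ge0:\,m2^j\le n}r_{m2^j}\}$.*

**Proof.** a) By rescaling $x$ and $y$, condition (5) is equivalent to

$$2\Big|\int\bar xy\,d\mu\Big|\le r_{jm}\int(|x|^2+|y|^2)\,d\mu$$

for all admissible $x,y$. This is preserved by mixtures, rotations and reflection. The bound for arcs follows by covering. The last claim holds because normalized Lebesgue measure belongs to $\mathcal M_m$.

b) For $N\le n/m$ and $|\omega|\le\pi$,

$$\Big|\sum_{t<N}z^t\Big|^2\le \frac{C(n/m)^2}{1+(n\omega/m)^2},$$

where the sum starts at $t=0$. Summing over arcs of length $2m/n$ gives, for $\mu\in\mathcal M_m$,

$$\int\Big|\sum_{t<N}z^t\Big|^2d\mu\le C(n/m)^2V(m,n).\tag{8}$$

Two even-numbered blocks that are $j$ steps apart in the even subsequence are separated by at least $jm$. So the normalized spectral measure of each nonconstant coordinate of that subsequence lies in $\mathcal M_m$. The same holds for the odd-numbered blocks. Apply (8) to both.

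c) Let $\mu\in\mathcal M_m$, $B=b/m$ and $D=B^{-1}\sum_{t<B}z^t$. Let $\nu$ be the image of $|D|^2\mu$ under $\omega\mapsto2B\omega$. By (8), its total mass is at most $CV(m,b)$.

For $x,y$ as in (5), the frequencies of $D(\omega)x(2B\omega)$ and $D(\omega)y(2B\omega)$ are separated by at least $jB$. Hence $\nu$ is a multiple of a member of $\mathcal M_b$. Since $|D|\ge c$ on $[-m/n,m/n]$, part a) gives

$$\mu([-m/n,m/n])\le C\nu([-2b/n,2b/n])\le CV(m,b)V(b,n).$$

d) This is the doubling argument of [10] [11]. Let $s_j=\|\sum_{t<2^j}z^t\|_{L_2(\mu)}$. Shifting the second half of the sum defining $s_{j+1}$ by $h=2^{\lfloor j/3\rfloor}$ yields

$$s_{j+1}\le\sqrt{2(1+r_{hm})}\,s_j+2h .$$

Therefore $2^{-J}s_J^2\le C\exp\{3\sum_{j\le J}r_{m2^j}\}$. Take $J=\lfloor\log_2(n/m)\rfloor$ and use $\mu([-m/n,m/n])\le C4^{-J}s_J^2$. ∎

**Lemma 5.2.** *If $m\le n$ and $r_m\le1/\sqrt2$, then $V(m,n)\le C(m/n)^{\theta_m}$ with an absolute constant $C$.*

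**Proof.** Put $N=n/m$, $a=N/(N+1)$, $\theta=\theta_m\in[1/2,1]$ and $Q=(1-az)^{-\theta}$. Let $\mu\in\mathcal M_m$. By uniform approximation, (5) applies with $j=1$, $x=\overline{Q^{1/2}}$ and $y=zQ^{1/2}$. It gives $|\int zQ\,d\mu|\le r_m\int|Q|\,d\mu$. Since $|1-z|\le2|1-az|$, we have $|(1-z)Q|\le4$. Hence

$$\int(\mathrm{Re}\,Q-r_m|Q|)\,d\mu\le4 .$$

The integrand is nonnegative, because $|\arg Q|\le\pi\theta/2=\arccos r_m$.

For $|\omega|\le1/N$ we have $|\arg(1-az)|\le\pi/4$ and $|1-az|\le2/N$. On this arc the integrand is at least

$$(N/2)^\theta\{\cos(\pi\theta/4)-\cos(\pi\theta/2)\}\ge cN^\theta .$$

Thus $\mu([-1/N,1/N])\le CN^{-\theta}$. ∎

**Proof of Theorem 3.2.** *Upper bound.* We may assume $n>m$. Put

$$L=\log(n/m),\qquad p=\big\lceil\sqrt{1+(r_m-r_n)L}\,\big\rceil,\qquad B=\lceil e^{L/p}\rceil .$$

The points $b_j=\min(mB^j,n)$ cut $[m,n]$ into at most $p$ pieces, each of logarithmic length at most $L/p+1$. Lemmas 5.1 c) and 5.2 give

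$$\log V(m,n)\le Cp-\sum_j\theta_{b_j}\log(b_{j+1}/b_j)\le Cp-\Theta(m,n)+(\theta_n-\theta_m)(L/p+1).$$

Since $\theta_n-\theta_m\le C(r_m-r_n)$, the upper bound follows.

*Lower bound.* Let $J=\lfloor\log_2(n/m)\rfloor$. For $0\le j\le J$ put

$$\tau_j=\arcsin r_{m2^{j+1}},\qquad d_j=(\tau_j-\tau_{j+1})/\pi,$$

with $\tau_j=0$ for $j>J$. Then $d=\sum_jd_j\le1/4$. Let $P_j$ be the convolution of $(1-z)^{-d_j}$ with the Fejér kernel of degree $2^j-1$. It is a polynomial in $z$ of degree below $2^j$. The Fejér kernel is a probability density, so $P_j$ does not vanish on the circle and $|\arg P_j|\le\pi d_j/2$.

Put $h=\prod_jP_j$. We claim that the measure $|h|^2d\omega$ satisfies (5). Let $x$ have frequencies $\le0$ and $y$ have frequencies $\ge k$, where $2^{j_0}\le k<2^{j_0+1}$. Write $h=h_0h_1$, where $h_0$ contains the factors with $j<j_0$. Then $\deg h_0<k$ and $|\arg h_1|\le\tau_{j_0}/2$.

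The polynomials $x'=xh_0\bar h_1$ and $y'=yh_0h_1$ have disjoint sets of frequencies. Therefore

$$\int\bar xy|h|^2d\omega=\int\overline{x'}\,y'\,\big(\bar h_1/h_1-\cos\tau_{j_0}\big)\,d\omega .$$

For $|v|\le\tau\le\pi/2$ we have $|e^{iv}-\cos\tau|\le\sin\tau$. Also $\sin\tau_{j_0}\le r_{km}$, $|x'|=|xh|$ and $|y'|=|yh|$. The Cauchy–Schwarz inequality proves the claim.

Next apply Hölder's inequality, with exponents $2d/d_j$ for the nonzero $d_j$. Since Fejér convolution contracts every $L_p$ norm,

$$\int|h|^2d\omega\le\int|1-z|^{-2d}d\omega\le C .$$

Finally, let $|\omega|\le m/n\le2^{-j}$. The Fejér average of $|1-z|^{1/2}$ around $\omega$ is at most $C2^{-j/2}$. Jensen's inequality gives

$$|P_j|\ge\mathrm{Re}\,P_j\ge\cos(\pi d_j/2)\,(C2^{-j/2})^{-2d_j}\ge(c2^j)^{d_j}.$$

Summation by parts and monotonicity now show that, on $[-m/n,m/n]$,

$$|h|^2\ge c\exp\Big\{\frac{2\log2}\pi\sum_{j=1}^J\tau_j\Big\}\ge c\exp\Big\{\frac2\pi\sum_{m<k\le n}\frac{\arcsin r_k}k\Big\}.$$

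Normalize $|h|^2d\omega$ and use (7). ∎

From now on $K=2^l$. By (4), we can fix $\theta_*>1/2$ and $l_0$ such that $\theta_k\ge\theta_*$ for all $k\ge2^{l_0}$. The next lemma removes the short lags from the problem.

**Lemma 5.3.** *For $l\ge l_0$ and $N\ge K^{2\delta+1}$, we have $\sup_{\mathcal P}\sum_kE\big(\hat\alpha^{(N)}_{l,k}\big)^2\le C$.*

**Proof.** Let $w$ be a large multiple of the convolution of $\phi^2$ with $(1+x^2)^{-1}$. Then $|\phi|\le w\le C(1+x^2)^{-1}$, and $\tilde w$ has compact support. Identity (3) also holds with $w$ in place of $\phi$.

Let $u$ be $H_l\phi$ or $H_lw$. The numbers $u(y-k)$, $k\in\mathbb Z$, are the Fourier coefficients of a periodic function bounded by $CK^\delta$. Parseval's identity and the boundedness of $g$ give

$$\sup_y\sum_ku(y-k)^2\le CK^{2\delta},\qquad E[u(KY_t-k)^2\mid X]\le CK^{2\delta-1}.\tag{9}$$

For a random sequence $\xi=(\xi_k)$, write $\|\xi\|_*^2=K^{-1}\sum_kE\xi_k^2$. Define

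$$A_{m,k}=\frac Km\sum_{t=1}^mw(KX_t-k),\qquad \hat A_{m,k}=\frac Km\sum_{t=1}^m(H_lw)(KY_t-k),$$

and put $D_m=\hat A_m-A_m$ and $\sigma_m^2=K^{2\delta+1}/m$. The decay of $w$ and the Cauchy–Schwarz inequality give

$$0\le A_{m,k}\le CK,\qquad K^{-1}\sum_kA_{m,k}\le C,\qquad\|EA_m\|_*\le C\|f\|_2\le C.\tag{10}$$

Given $X$, each $D_{m,k}$ is a sum of independent centered variables. By (9), its conditional variance $v_k$ satisfies $v_k\le C\sigma_m^2$ and $K^{-1}\sum_kv_k\le C\sigma_m^2$. For $p\ge2$ and independent centered summands, Rosenthal's inequality [22] states that

$$E\Big|\sum\xi_t\Big|^p\le C_p\Big\{\Big(\sum E\xi_t^2\Big)^{p/2}+\sum E|\xi_t|^p\Big\}.$$

For $m\ge K$ it yields

$$K^{-1}\sum_kE|D_{m,k}|^p\le C_p\sigma_m^p\{1+(K/m)^{p/2-1}\}\le C_p\sigma_m^p.\tag{11}$$

Fix $\gamma\in(1,2\theta_*)$. Let $K\le m\le K^{2\delta+1}$, and put $T=\sigma_m^\gamma\ge1$. Define, coordinatewise,

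$$U=(\hat A_m-T)_+,\qquad W=(|D_m|-T)_+ .$$

Then

$$A_m\le U+W+\min(A_m,2T),\qquad 0\le U\le A_m+W.\tag{12}$$

Choose $p$ with $p\le\gamma(p-2)$. By (11), $\|W\|_*^2\le C\sigma_m^pT^{2-p}\le C$. By (10), $\|\min(A_m,2T)\|_*^2\le CT$; this is where positivity is used. It also follows that $\|EU\|_*\le C$ and $\|U\|_*\le\|A_m\|_*+C$.

The sequence $U$ is a function of $Y_1,\dots,Y_m$ alone, so Lemma 5.1 b) applies to it. Average the first inequality of (12) over $B$ consecutive blocks. With Lemma 5.2, we obtain

$$\|A_{Bm}\|_*\le C_1B^{-\theta_*/2}\|A_m\|_*+C\sigma_m^{\gamma/2},$$

where $C_1$ does not depend on $B$. Since $\gamma<2\theta_*$, we can fix an integer $B\ge2$ with $C_1B^{-\theta_*/2}\le\frac12B^{-\gamma/4}$. The numbers $x_m=\|A_m\|_*/\sigma_m^{\gamma/2}$ then satisfy

$$x_{Bm}\le\tfrac12x_m+C .$$

Start from $m=\lceil K^{2\delta-1}\rceil$, which is at least $K$ because $\delta>1$. There $\sigma_m\asymp K$, so $x_m\le C$ by (10). Iterate up to the last block length $m\le K^{2\delta+1}$. For this length $\sigma_m^2\le B$, and hence $\|A_m\|_*\le C$.

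Covering $\{1,\dots,N\}$ by $\lceil N/m\rceil$ blocks and using $w\ge0$ gives $\|A_N\|_*\le C$. Finally, (3) and (9) imply

$$\sum_kE\big(\hat\alpha^{(N)}_{l,k}\big)^2\le\|A_N\|_*^2+CK^{2\delta+1}/N\le C.\qquad∎$$

**Proof of Theorem 3.1 a).** Let $m=m_l$. Split the sample into blocks of length $m$ and one final block whose length lies in $[m,2m)$. By Lemmas 5.1 b) and 5.3,

$$\sum_k\mathrm{Var}\big(\hat\alpha^{(n)}_{l,k}\big)\le CV(m,n)+C(m/n)^2\le CV(m,n).$$

The squared bias is $\sum_{j\ge l}\sum_k\beta_{j,k}^2\le C2^{-2sl}$. ∎

**Proof of Theorem 3.1 b).** Put $m=m_l$, so that $r_m\le1/\sqrt2$. Let

$$\eta^2=c_1\min\{K^{-2s},V(m,n)\},$$

where the small constant $c_1$ is chosen last.

*Step 1: perturbations.* This step follows Fan [2] [3]. Let $f_0$ be a Cauchy density, with scale so large that $f_0\in B^s_{2,q}(M/2)$. Let $\chi\ne0$ be the derivative of order $\lceil\delta\rceil$ of a smooth function supported in $(0,1)$. Normalize it so that $\|\chi\|_\infty\le\frac12\min_{[0,1]}f_0$. Put $\chi_k(x)=\chi(Kx-k)$ for $0\le k<K$. For $a\in[-1,1]^K$,

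$$f_a=f_0+\sum_ka_k\chi_k$$

is a density, and $(f_a*g)(y)\ge c(1+y^2)^{-1}$. It belongs to $B^s_{2,q}(M)$ if $\max_k|a_k|\le cK^{-s}$.

For $x\in\mathbb R^K$, let $\Psi=\sum_kx_k\chi_k$. Then $\|\Psi\|_2\le CK^{-1/2}|x|$, and the Sobolev norm of $\Psi$ of order $-\lceil\delta\rceil$ is at most $CK^{-\lceil\delta\rceil-1/2}|x|$. Interpolation gives $\|\Psi\|_{H^{-\delta}}\le CK^{-\delta-1/2}|x|$. The same bound holds for $y\Psi(y)$, since $\Psi$ is supported in $[0,1]$. By Plancherel's formula and (1),

$$\int\frac{(\Psi*g)^2}{f_a*g}\le C\int\big(|\tilde\Psi\tilde g|^2+|(\tilde\Psi\tilde g)'|^2\big)\le\frac{C|x|^2}m .\tag{13}$$

We shall construct members of $\mathcal P$ indexed by $\vartheta\in\{0,1\}^K$, with two properties:

- their marginal densities are $f_{\eta'\vartheta}$, for some $\eta'\in[c\eta,\eta]$;
- changing one coordinate of $\vartheta$ changes the law of $(Y_1,\dots,Y_n)$ by at most $1$ in Kullback–Leibler divergence.

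Assouad's lemma ([23], Section 2.7) then gives $R_n\ge c\eta'^2\sum_k\|\chi_k\|_2^2\ge c\eta^2$, which is the claim.

Suppose first that $\sum_{j\ge0:\,m2^{j+1}\le n}r_{m2^j}<1$. Lemma 5.1 d) gives $V(m,n)\le Cm/n$. Take *i.i.d.* signals with density $f_{\eta\vartheta}$. By (13), the divergence between neighbors is at most $Cn\eta^2/m\le1$, and we are done.

Otherwise, let $J$ be the least integer with $\sum_{j=0}^Jr_{m2^j}\ge1$, and put $b=m2^J$. This sum is at most $2$, and $2b\le n$. Lemma 5.1 c) and d) give

$$V(m,n)\le C(m/b)V(2b,n).\tag{14}$$

*Step 2: the process.* By Lemma 5.1 a), there is a symmetric $\mu\in\mathcal M_{2b}$ with

$$\mu([-2b/n,2b/n])\ge V(2b,n)/2 .$$

Put $N=n/b$. Let $\Pi$ be the probability measure whose density is the Poisson kernel with parameter $1-1/N$. This density is comparable to $N/(1+N^2\omega^2)$. Hence

$$\mu*\Pi\in\mathcal M_{2b},\qquad\mu*\Pi\ge v_0\Pi,\qquad\text{where } v_0=cV(2b,n).\tag{15}$$

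Define a centered Gaussian array $(G'_{t,k})$, with $t\in\mathbb Z$ and $0\le k<K$, as follows. For each $k$ and each residue $t$ modulo $b$, the sequence $(G'_{t+jb,k})_{j\in\mathbb Z}$ is stationary with spectral measure $\mu*\Pi$. We call these $bK$ sequences *strands*, and take them independent.

Obtain $G$ by adding an independent standard normal variable to each entry of $G'$. Then $G$ is stationary in $t$, and its covariance on any $b$ consecutive times is $2I$. By [21],

$$\rho_G(\ell)\le\rho_{G'}(\ell)\le r_{2b\lceil\ell/b\rceil}.\tag{16}$$

For a small constant $\kappa\in(0,1)$, define a filter and its output by

$$F_t=\kappa\sqrt m\sum_{j=0}^J\frac{r_{m2^j}}{m2^j}\,\mathbf 1\{0\le t<m2^j\},\qquad Z_{t,k}=\sum_{h=0}^{b-1}F_hG_{t-h,k}.$$

We have $\sum_tF_t\ge\kappa\sqrt m$ and $\|F\|_{\ell_2}\le2\kappa$. In particular, $\mathrm{Var}(Z_{t,k})\le8$.

Given $G$, draw the $X_t$ independently, with densities $f_{a(t)}$, where

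$$a_k(t)=\sin(Z_{t,k}+\eta\vartheta_k).$$

This signal is strictly stationary. Its marginal density is $f_{\eta'\vartheta}$, with $\eta'=e^{-\mathrm{Var}(Z_{0,0})/2}\sin\eta\in[c\eta,\eta]$. The strands of $G$ have a continuous positive spectral density, so $G$ is ρ-mixing [21]. Hence $X$ and $Y$ are ρ-mixing too.

*Step 3: neighbors are close.* Changing $\vartheta_k$ from $0$ to $1$ is equivalent to adding the constant $u_0=\eta/\sum_tF_t$ to every $G_{t,k}$. The sample depends on at most $N+2$ consecutive terms of each of the $b$ strands concerned.

By (15), each strand is in law the sum of two independent Gaussian sequences, one of which is a stationary autoregression with variance $v_0$ and coefficient $1-1/N$. Shifting at most $N+2$ consecutive terms of this autoregression by $u_0$ has divergence at most

$$\frac{u_0^2}{2v_0}\Big(1+\frac{N+1}{2N-1}\Big)\le\frac{u_0^2}{v_0}.$$

By data processing and (14), the divergence between neighbors is at most

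$$\frac{Cb\eta^2}{\kappa^2mV(2b,n)}\le\frac{C\eta^2}{\kappa^2V(m,n)}\le\frac{Cc_1}{\kappa^2}.$$

This is at most $1$ if $c_1$ is small in terms of $\kappa$.

*Step 4: reduction of the mixing constraint.* It remains to prove that $\rho_Y(\ell)\le r_\ell$ for all $\ell$, when $\kappa$ is small. For $\ell\ge b$, conditional independence and (16) give

$$\rho_Y(\ell)\le\rho_G(\ell-b+1)\le r_{2b\lfloor\ell/b\rfloor}\le r_\ell .$$

Now let $\ell<b$, and put $r=r_{\max(\ell,m)}$. Then

$$\rho_{G'}(1)\le r\le\min(r_\ell,1/\sqrt2).$$

The conditional law of $(Y_t)_{t\ge\ell}$ given $G$ depends on $G_+=(G_t)_{t\ge1}$ and on the finite vector $\zeta=(G_t)_{-b<t\le0}$. For each $k$, the vector $\zeta$ enters through the matrix $(F_{t-t'})_{t\ge\ell,\,t'\le0}$. Summing a geometric series shows that its entries satisfy

$$0\le F_{t-t'}\le\frac{2\kappa r\sqrt m}{t-t'} .$$

By Hilbert's inequality, its operator norm is at most $2\pi\kappa r\sqrt m$. Together with (13), this shows that the Fisher information about $\zeta$ in $(Y_t)_{t\ge\ell}$ is at most $C\kappa^2r^2I$, for all values of $G_+$ and $\zeta$. Only finitely many observations depend on $\zeta$ and their scores are bounded, so we may differentiate under the integral.

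Let $v$ be a bounded function of $(Y_t)_{t\ge\ell}$ with mean $0$ and variance $1$. The Cramér–Rao inequality gives

$$|\nabla_\zeta E[v\mid G]|^2\le C\kappa^2r^2\,\mathrm{Var}(v\mid G).$$

Given $G_+$, the vector $\zeta$ is Gaussian with covariance at most $2I$. It therefore satisfies the Poincaré inequality $\mathrm{Var}\,\Phi\le2E|\nabla\Phi|^2$. Put $v_1=E[v\mid G_+]$ and $v_2=E[v\mid G]-v_1$, and write $\|\cdot\|$ for the $L_2$ norm. Fixing $\kappa$ small enough, we obtain

$$\|v_2\|^2\le\tfrac12r^2\,E\,\mathrm{Var}(v\mid G)\le\tfrac12r^2(1-\|v_1\|^2).\tag{17}$$

Introduce the orthogonal projections

$$P=E[\,\cdot\mid G_+],\qquad Q=E[\,\cdot\mid G_+,\zeta]-P .$$

Let $u^*$ be a centered square-integrable function of $(Y_t)_{t\le0}$. Then $u=E[u^*\mid G]$ is a function of $(G_t)_{t\le0}$, and $\|u\|\le\|u^*\|$. Conditional independence, (17) and the Cauchy–Schwarz inequality give

$$|Eu^*v|=|E(Pu)v_1+E(Qu)v_2|\le\big(\|Pu\|^2+\tfrac12r^2\|Qu\|^2\big)^{1/2}.$$

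Bounded functions are dense in $L_2$. It therefore suffices to prove that every centered square-integrable function $u$ of $(G_t)_{t\le0}$ satisfies

$$\|Pu\|^2+\tfrac12r^2\|Qu\|^2\le r^2\|u\|^2.\tag{18}$$

*Step 5: proof of (18).* Conditional expectation given a Gaussian subspace preserves each Wiener chaos. On the chaos of order $p$, it acts as the $p$-th tensor power of the orthogonal projection onto that subspace ([24], Chapter 4). So we may check (18) on each chaos separately.

If $p\ge2$, then $\|Pu\|\le r^p\|u\|$. The left side of (18) is then at most $(r^4+r^2/2)\|u\|^2\le r^2\|u\|^2$.

If $p=1$, it is enough to consider finite sums $u=\sum_{t\le0,k}x_{t,k}G_{t,k}$. Let $u'$ be the same sum with $G'$ in place of $G$. Then

$$\|u\|^2=\|u'\|^2+|x|^2 .$$

The added normal variables contribute nothing to covariances between past and future, and they increase variances. Hence $\|Pu\|\le r\|u'\|$.

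Each strand has exactly one time $t$ in $(-b,0]$. Let $e$ be the normalized residual of $G_{t,k}$ after regression on the later terms of its strand. These residuals form an orthonormal basis of the range of $Q$ in the first chaos.

The translates of $e$ along its strand are orthonormal. Stationarity and Bessel's inequality therefore give

$$\sum_j(E\,eG_{t-jb,k})^2\le\mathrm{Var}(G_{t,k})=2 .$$

By the Cauchy–Schwarz inequality in each strand, $\|Qu\|^2\le2|x|^2$. The left side of (18) is thus at most $r^2\|u'\|^2+r^2|x|^2=r^2\|u\|^2$.

This proves (18). The constructed processes belong to $\mathcal P$, and part b) follows. ∎

**Proof of (6).** Let $l_*$ be the least $l\ge l_0$ with $V(m_l,n)\ge2^{-2sl}$. Since $V(m,n)\ge m/(\pi n)$, it exists for large $n$ and satisfies $m_{l_*}\le Cn^\lambda\le n$. By Lemma 5.2, $l_*>l_0$ for large $n$.

Part b) at level $l_*$ gives $R_n\ge c2^{-2sl_*}$. At level $l_*-1$, the expression minimized in (6) is at most $C2^{-2sl_*}$. Part a) completes the proof. ∎

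**Proof of Proposition 4.1.** Suppose that $r_k=O(1/\log k)$, and choose $l$ with $m_l\asymp n^\lambda$. The sum in Lemma 5.1 d) is bounded, so $V(m_l,n)\le Cn^{-(1-\lambda)}$. Theorem 3.1 a) gives the rate.

Conversely, suppose that $R_n\le Cn^{-(1-\lambda)}$. Choose $l$ so that $2^{-2sl}$ lies between $An^{-(1-\lambda)}$ and $4^sAn^{-(1-\lambda)}$, where $A$ is a large constant. Then $m_l\asymp n^\lambda$, and Theorem 3.1 b) forces $V(m_l,n)\le Cm_l/n$. By Theorem 3.2 and (7), the sum $\sum_{m_l<k\le n}r_k/k$ is bounded. It is at least $c\,r_n\log n$, which proves the claim. ∎

**Proof of Proposition 4.2.** Put

$$E_n=\frac{2A(1-\lambda^{1-\gamma})}{\pi(1-\gamma)}(\log n)^{1-\gamma},$$

and choose $l$ with $2^{(2s+2\delta+1)l}\asymp ne^{-E_n}$. Then $\log m_l\sim\lambda\log n$. The error term in Theorem 3.2 is $O(\sqrt{E_n})$, so (7) gives

$$V(m_l,n)=(m_l/n)\,e^{(1+o(1))E_n}=2^{-2sl}e^{o(E_n)} .$$

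Parts a) and b) of Theorem 3.1 yield $R_n=(e^{E_n}/n)^{1-\lambda}e^{o(E_n)}$. ∎

**Proof of Proposition 4.3.** For $m\ge k_0$, Theorem 3.2 gives $V(m,n)\asymp(m/n)^\theta$. Apply parts a) and b) of Theorem 3.1 with $2^l\asymp n^{\theta/(2s+\theta(2\delta+1))}$. ∎

**Proof of Proposition 4.4.** Decompose the variance of the coefficients by conditioning on $X$. By (9), the conditional variances sum to at most $CK^{2\delta+1}/n$.

By (3), the conditional means are averages of the vectors $(\phi_{l,k}(X_t))_k$, whose squared norms are at most $CK$. Fix $\theta<1$ such that $n^{1-\theta}\le CK^{2\delta}$, and then fix $m$ with $\theta_m\ge\max(\theta,1/2)$. Apply Lemmas 5.1 b) and 5.2 to $(X_t)$, with blocks of length $m$ and fewer than $m$ terms left over. The variance of the conditional means is at most $CKn^{-\theta}\le CK^{2\delta+1}/n$. Adding the squared bias $CK^{-2s}$ finishes the proof. ∎
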